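# Faithful Reasoning at Unbounded Depth: Expressivity of Convex Embeddings with Untied Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Region-based embeddings simulate symbolic reasoning by representing relations as geometric regions. Existing constructions for arbitrary sets of closed path rules either bound the depth of reasoning or use infinitely many pieces. We study which closed path rules can be captured by regions with a finite rational description, when the encoder and decoder may use different regions and coordinates may interact. We first show that convexity then costs no expressivity: every semialgebraic embedding can be replaced by a convex one, of higher dimension, that captures exactly the same closed path rules. We next show that six-dimensional convex embeddings faithfully capture, at unbounded depth, every rule base for which non-entailment can be verified in nondeterministic linear time. This is close to optimal. For every piecewise-linear embedding, convex or not and in any dimension, a failure to capture a rule of length $k$ can be verified in nondeterministic time $O(k^{1+\varepsilon})$, for every $\varepsilon>0$. Under the Nondeterministic Strong Exponential Time Hypothesis, a fixed set of 17 rules is therefore beyond all such embeddings.

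## 1. Introduction

Knowledge graph embeddings answer queries by comparing the vectors of two entities, which makes them attractive when reasoning has to scale. If we threshold their scoring functions, each relation becomes a region, and inclusions between compositions of regions become rules (Gutiérrez-Basulto & Schockaert, 2018). An embedding *faithfully captures* a rule base if the rules that arise in this way are precisely the entailed ones.

Charpenay & Schockaert (2026) analyzed this property for closed path rules, and gave two constructions that apply to all rule bases. The first works at any depth, but its regions may consist of infinitely many lines. The second uses convex coordinate-wise regions, with separate regions for the encoder and the decoder. It only supports a fixed number of inference steps, and it spends one coordinate on each unwanted rule below a length bound. They asked for small extensions of convex coordinate-wise models that would overcome their limitations, suggesting non-convex regions and limited cross-coordinate comparisons as candidates.

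This leaves a basic question open. Models that can be learned have finitely many parameters, while recursive rule bases have infinitely many consequences. Which rule bases can a finitely described embedding capture at unbounded depth, and does convexity affect the answer?

We address this question in their encoder-decoder framework. Our positive results use untied decoders and cross-coordinate comparisons, and all parameters are rational. Our findings are as follows:

- Convexity does not restrict which sets of closed path rules can be captured. Every $n$-dimensional piecewise-linear embedding is equivalent to a convex one of dimension $2n+5$, whose encoder regions are polytopes and whose decoder regions each consist of one quadratic inequality. More generally, every semialgebraic embedding is equivalent to a convex semialgebraic one.
- Six dimensions suffice to faithfully capture any rule base whose non-entailed rules can be recognized in nondeterministic linear time. This includes all rule bases that generate regular or deterministic context-free languages.
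- For piecewise-linear embeddings, and for the polytope-based embeddings above, the same condition is necessary once linear time is relaxed to time $k^{1+\varepsilon}$. This holds in every dimension, with tied or untied decoders.
- Under a standard hypothesis from fine-grained complexity, no embedding of these two kinds faithfully captures a particular set of 17 rules.

## 2. Background

**Preliminaries** Let $\mathcal R$ be a finite set of relations. The closed path rule
$$r_1(X_0,X_1)\wedge\dots\wedge r_k(X_{k-1},X_k)\to s(X_0,X_k)$$
is written $r_1\circ\dots\circ r_k\subseteq s$, or simply $w\subseteq s$ with $w=r_1\cdots r_k\in\mathcal R^+$. Throughout, $k\ge1$ denotes the length of $w$.

A rule base $\mathcal P$ is a finite set of such rules. We have $\mathcal P\models_m w\subseteq s$ if $w$ can be obtained from $s$ in at most $m$ steps, each replacing the head of a rule by its body. We write $\mathcal P\models w\subseteq s$ if this holds for some $m$. The language
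$$\mathrm{Ent}_s(\mathcal P)=\{w\in\mathcal R^+\mid \mathcal P\models w\subseteq s\}$$
is context-free. We write $\mathrm{NTIME}(T(k))$ for the languages accepted by nondeterministic multitape Turing machines in $O(T(k))$ steps.

**Region-based Embeddings** We follow Charpenay & Schockaert (2026). An $n$-dimensional embedding $(\eta,\eta')$ assigns to each relation $r$ an encoder region $\eta(r)\subseteq\mathbb R^{2n}$ and a decoder region $\eta'(r)\subseteq\mathbb R^{2n}$. It is *accordant* if $\eta=\eta'$. We do not assume this.

A *$w$-path* is a sequence $v_0,\dots,v_k\in\mathbb R^n$ with $v_{t-1}\oplus v_t\in\eta(r_t)$ for all $t$, where $\oplus$ is concatenation. Let $\eta(w)$ be the set of endpoint pairs $v_0\oplus v_k$ of $w$-paths.

**Definition 2.1.** *The embedding $(\eta,\eta')$ captures $w\subseteq s$ if $\eta(w)\subseteq\eta'(s)$. We write $\mathrm{Cap}_s(\eta,\eta')$ for the set of such $w$. The embedding faithfully captures $\mathcal P$ if $\mathrm{Cap}_s(\eta,\eta')=\mathrm{Ent}_s(\mathcal P)$ for every $s$. It does so up to depth $m$ if the same holds with $\models_m$ in place of $\models$. Two embeddings are equivalent if they capture the same closed path rules.*

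**Finite Descriptions** A *polyhedron* is always defined by finitely many non-strict linear inequalities with rational coefficients. A *polytope* is a bounded polyhedron. We write CH for the convex hull.

**Definition 2.2.** *An embedding is:*

- *piecewise-linear if every region is a finite union of polyhedra;*
- *basic convex if every $\eta(r)$ is a polytope and every $\eta'(s)$ has the form $\{p\mid Q_s(p)\le0\}$, where $Q_s$ is a convex rational polynomial of degree at most two;*
- *semialgebraic if every region is a finite Boolean combination of rational polynomial inequalities.*

**Example 2.3.** With rational parameters, ExpressivE (Pavlovic & Sallinger, 2023), octagon embeddings (Charpenay & Schockaert, 2024) and ReshufflE (Pavlovic et al., 2025) are piecewise-linear. So is any model that scores pairs of entities with a ReLU network and a non-strict threshold. Bilinear models and models based on Euclidean distance are semialgebraic.

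## 3. Convexity Is Free When the Decoder Is Untied

Replacing regions by their convex hulls usually changes which rules are captured, because a path can then use a blend of several pieces. Our first result shows that a few extra coordinates make such blending detectable from the endpoints of the path, however long it is.

**Theorem 3.1.** *Every $n$-dimensional piecewise-linear embedding is equivalent to a basic convex embedding of dimension $2n+5$.*

The proof passes through the following notion.

**Definition 3.2.** *A $d$-dimensional transition system consists of sets $B_r\subseteq\mathbb R^{2d}$ and $I_s,F_s\subseteq\mathbb R^d$, for $r,s\in\mathcal R$, each of which is a finite union of polytopes. It refutes $r_1\cdots r_k\subseteq s$ if there are $x_0,\dots,x_k$ with $x_0\in I_s$, $x_k\in F_s$ and $x_{t-1}\oplus x_t\in B_{r_t}$ for all $t$.*

**Proposition 3.3.** *For every transition system of dimension $d\ge2$, there is a basic convex embedding of dimension $d+3$ that captures exactly the rules which the system does not refute.*

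To see the main idea, number the polytopes of the system and add two coordinates $z$ and $q$. For a sufficiently large base $b$, a step through polytope $j$ must satisfy
$$bz=j+z',\qquad b^2q=j^2+2jz'+q', \tag{1}$$
where primes refer to the target of the step. The digits of the initial $z$ then list all the polytopes that the path will use. Unblended steps preserve the identity $q=z^2$, while each blended step contributes a positive amount to the initial value of $q-z^2$. One convex quadratic inequality can thus check all steps at once. The third extra coordinate supplies the tolerance for this check.

**Example 3.4.** Let $b=8$ and $z'=q'=0$. Polytopes $0$ and $1$ give $(z,q)=(0,0)$ and $(z,q)=(\frac18,\frac1{64})$, both on the parabola. Their average has $q-z^2=\frac1{256}$.

Curved regions need a further idea, since they do not split into finitely many convex pieces. We show that a witness path can be chosen as a critical point of a perturbed polynomial. Once each vector is stored together with a gradient, the next vector on such a path has only finitely many possible values. This leads to the following result.

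**Theorem 3.5.** *Every semialgebraic embedding is equivalent to a semialgebraic embedding in which all regions are convex.*

In Theorem 3.5, the new dimension depends on the description of the original regions, and the new regions need not be closed.

## 4. Capturing Rule Bases in Six Dimensions

An embedding fails to capture a rule when some path violates it. Paths therefore act as certificates of non-entailment. The next result shows that they can represent any certificate that is checkable in linear time.

**Theorem 4.1.** *For $s\in\mathcal R$, let $L_s\subseteq\mathcal R^+$ be such that $\mathcal R^+\setminus L_s\in\mathrm{NTIME}(k)$. There is a six-dimensional basic convex embedding with $\mathrm{Cap}_s(\eta,\eta')=L_s$ for every $s$. In particular, such an embedding faithfully captures $\mathcal P$ whenever $\mathcal R^+\setminus\mathrm{Ent}_s(\mathcal P)\in\mathrm{NTIME}(k)$ for every $s$.*

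The polytopes depend on the rule base, but the dimension does not. The condition holds whenever entailment can be decided in deterministic linear time, and hence whenever the languages $\mathrm{Ent}_s(\mathcal P)$ are finite, regular or deterministic context-free.

**Example 4.2.** The rule $r_1\circ r_2\circ r_1\subseteq r_2$ gives $\mathrm{Ent}_{r_2}=\{r_1^jr_2r_1^j\mid j\ge0\}$. Pavlovic et al. (2025) used it to illustrate the limits of their construction. Theorem 4.1 applies to it.

The theorem also applies to every *confluent* rule base whose bodies have length at least two. Here confluence means that repeatedly replacing bodies by heads leads to a unique irreducible word, which can then be computed in linear time (Book, 1982). Associative composition tables are a special case.

For arbitrary rule bases, we obtain bounded reasoning with descriptions of polynomial size.

**Corollary 4.3.** *For every rule base $\mathcal P$ there is a constant $c$ with the following property. For each $m\ge1$, some six-dimensional basic convex embedding faithfully captures $\mathcal P$ up to depth $m$, and each of its encoder regions is a projection of a polytope defined by $O(m^c)$ inequalities.*

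## 5. Beyond Linear Time

One might hope to go much further with more dimensions or non-convex regions. Indeed, the vectors on a path of length $k$ may each need a number of bits proportional to $k$, so checking a path directly can take quadratic time. However, piecewise-linear embeddings can make little use of this extra room.

**Theorem 5.1.** *Let $(\eta,\eta')$ be a piecewise-linear or basic convex embedding, of any dimension. For every $s\in\mathcal R$ and $\varepsilon>0$,*
$$\mathcal R^+\setminus\mathrm{Cap}_s(\eta,\eta')\in\mathrm{NTIME}(k^{1+\varepsilon}).$$

The proof first makes the embedding convex, using Theorem 3.1. It then cuts the path into segments and writes the endpoints of each segment as a convex combination of a few vertices. These vertices need fewer bits, and they are certified recursively.

Theorems 4.1 and 5.1 determine the expressivity of basic convex embeddings, up to the difference between time $k$ and time $k^{1+\varepsilon}$. They also point to a specific hard rule base. Let $\mathcal P^*$ have the relations $0,1,\#,\mathsf{mid},\mathsf{pair},\mathsf{goal}$ and the following 17 rules, where $a$ ranges over $\{0,1,\#\}$:
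$$\begin{array}{lll}
a\circ\mathsf{mid}\subseteq\mathsf{mid} & \mathsf{mid}\circ a\subseteq\mathsf{mid} & \#\circ\mathsf{mid}\circ\#\subseteq\mathsf{pair}\\
0\circ\mathsf{pair}\circ0\subseteq\mathsf{pair} & 0\circ\mathsf{pair}\circ1\subseteq\mathsf{pair} & 1\circ\mathsf{pair}\circ0\subseteq\mathsf{pair}\\
a\circ\mathsf{goal}\subseteq\mathsf{goal} & \mathsf{goal}\circ a\subseteq\mathsf{goal} & \#\circ\mathsf{pair}\circ\#\subseteq\mathsf{goal}
\end{array}$$

The Nondeterministic Strong Exponential Time Hypothesis (NSETH) states that for every $\delta>0$ there is a clause width for which unsatisfiability of CNF formulas on $N$ variables is not in $\mathrm{NTIME}(2^{(1-\delta)N})$ (Carmosino et al., 2016).

**Theorem 5.2.** *Under NSETH, no piecewise-linear or basic convex embedding, of any dimension, faithfully captures $\mathcal P^*$.*

Removing the hypothesis would require progress in complexity theory. By Theorem 4.1, any rule base without a faithful basic convex embedding yields a context-free language whose complement is outside $\mathrm{NTIME}(k)$. That language could not be recognized in deterministic linear time by a multitape Turing machine. To our knowledge, no such lower bound has been proved.

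## 6. Related Work

Gutiérrez-Basulto & Schockaert (2018) showed that finite models of quasi-chained rules have convex representations, in a dimension that grows with the model. Later work studied which rules can be captured with parallelograms (Pavlovic & Sallinger, 2023) and octagons (Charpenay & Schockaert, 2024). Convexity has also been used to obtain weakly faithful ontology embeddings through convex optimization (Lourenço et al., 2026).

The closest work is that of Charpenay & Schockaert (2026), which introduced non-accordant embeddings and whose definitions we use. Their result that convexity limits expressivity concerns accordant coordinate-wise embeddings, so it is compatible with Section 3. Pavlovic et al. (2025) capture left-regular rule bases at any depth and arbitrary rule bases at bounded depth. They show that their unbounded construction requires regular languages. Their guarantees hold on arbitrary knowledge graphs, which is a stronger requirement than Definition 2.1.

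Several of our tools come from other areas. Using one concave square to enforce many discrete choices goes back to hardness proofs for quadratic programming (Pardalos & Vavasis, 1991; Matsui, 1996). Related recursive descriptions of the parabola were given by Yarotsky (2017) and Beach et al. (2022). Equation (1) adapts this idea to a fixed region that is composed with itself arbitrarily often. Theorem 3.5 combines the critical point method of real algebraic geometry (Basu et al., 2006) with discrete Euler–Lagrange equations (Marsden & West, 2001).

Our encoding of stacks follows Siegelmann & Sontag (1995). Moore (1998) related real-time recognizers based on piecewise-linear maps, including nondeterministic ones, to Turing machine classes. The non-convex simulation in Appendix E is of this kind, and its three stacks come from Book & Greibach (1970). The reduction in Appendix G is the split-and-list reduction of Williams (2005).

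## 7. Conclusions

We have studied which closed path rules can be captured by regions with finite rational descriptions. With untied decoders and cross-coordinate comparisons, convex semialgebraic regions are as expressive as arbitrary semialgebraic regions. Six dimensions suffice for every rule base with linear-time certificates of non-entailment, and no piecewise-linear model goes beyond almost linear time.

Our constructions rely on exact arithmetic, with tolerances that shrink as rules get longer, and we have not shown that they can be learned. They also do not exclude spurious inferences on knowledge graphs that are not paths. We leave open the least sufficient dimension, and whether the gap between $k$ and $k^{1+\varepsilon}$ can be closed.

## A. Sizes of Solutions

We repeatedly use the following standard bound.

**Lemma A.1.** *Let $Mx\le c$ be a feasible integer system in $N$ variables, in which every row of $(M\mid c)$ has $\ell_1$-norm at most $H\ge1$. The coordinates of every vertex are ratios of integers of absolute value at most $H^N$. If the minimum or maximum of a variable is finite and nonzero, its absolute value is at least $H^{-N}$.*

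*Proof.* Every minimal nonempty face is the solution set of a subsystem of $Mx=c$ (Schrijver, 1986, Chapter 8). Choose a maximal nonsingular square submatrix of that subsystem and set the other variables to zero. Cramer's rule gives a point of the face whose coordinates are ratios of determinants. By Hadamard's inequality, these have absolute value at most $H^N$. Both claims follow, since vertices are minimal faces and a finite optimum is attained throughout some minimal face. $\square$

In our applications there are $O(k)$ variables and, up to renaming variables, the rows come from a fixed finite list. Hence $H^N\le\Gamma^k$ for a constant $\Gamma$ that does not depend on $w$.

## B. Proof of Proposition 3.3

### B.1. Normalizing the Endpoints

Choose an integer $\rho\ge1$ larger than the Euclidean norm of every point occurring in the transition system. As $d\ge2$, we can choose $2|\mathcal R|$ distinct rational points $o_s,f_s$ of norm $\rho$. For all $r$ and $s$, add the following pairs to $B_r$, where the conditions refer to the original $B_r$:

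- $o_s\oplus x'$, if $x\oplus x'\in B_r$ for some $x\in I_s$;
- $x\oplus f_s$, if $x\oplus x'\in B_r$ for some $x'\in F_s$;
- $o_s\oplus f_s$, if $B_r$ meets $I_s\times F_s$.

Each $B_r$ remains a finite union of polytopes. No step enters a point $o_s$ and no step leaves a point $f_s$, so the new points cannot occur in the interior of a path. Thus $w\subseteq s$ is refuted iff the enlarged system has a $w$-path from $o_s$ to $f_s$.

Let $U$ be the closed ball of radius $\rho$, and define
$$\ell_s(x,x')=2\rho^2-\langle o_s,x\rangle-\langle f_s,x'\rangle.$$
On $U\times U$, this function is nonnegative and vanishes only at $(o_s,f_s)$.

### B.2. The Embedding

List the polytopes as $C_0,\dots,C_{m-1}$, with $m\ge1$, so that $B_r=\bigcup_{j\in J_r}C_j$. Let $b=4m$. A rational $\epsilon\in(0,1)$ will be fixed below.

Let $\hat C_j$ be the polytope of all pairs $(x,z,q,\sigma)\oplus(x',z',q',\sigma')$ that satisfy (1) and
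$$x\oplus x'\in C_j,\qquad 0\le z'\le\tfrac14,\qquad 0\le q'\le1,\qquad 0\le\sigma\le1,\qquad\sigma'=\epsilon\sigma.$$
We define $\eta(r)=\mathrm{CH}\big(\bigcup_{j\in J_r}\hat C_j\big)$. The region $\eta'(s)$ is defined by
$$\sigma'\le(q-z^2)+z'+\ell_s(x,x'). \tag{2}$$
This embedding is basic convex and has dimension $d+3$.

**Lemma B.1.** *A refuted rule is not captured.*

*Proof.* Let $x_0=o_s,x_1,\dots,x_k=f_s$ be a $w$-path through $C_{j_1},\dots,C_{j_k}$. Set $z_k=0$ and $z_{t-1}=(j_t+z_t)/b$. By backward induction, every $z_t$ lies in $[0,\frac14]$. With $q_t=z_t^2$ and $\sigma_t=\epsilon^t$, we obtain a $w$-path of $\eta$. At its endpoints, the left side of (2) is $\epsilon^k$ and the right side is $0$. $\square$

### B.3. Detecting Blended Steps

Consider any $w$-path $(x_t,z_t,q_t,\sigma_t)_{t=0}^k$ of $\eta$. Write step $t$ as a convex combination of points, each taken from a designated $\hat C_j$ with $j\in J_{r_t}$. Let $j_t$ be an index with the largest total weight, and let $\delta_t$ be the total weight of the other indices. Put $e_t=q_t-z_t^2$.

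**Lemma B.2.** *For every $t\in\{1,\dots,k\}$, we have $b^2e_{t-1}\ge e_t+\delta_t/4$.*

*Proof.* View the weights as probabilities. Let $J$ be the random index, and let $Z\in[0,\frac14]$ be the $z'$-coordinate of the random point. Then $\mathbb E Z=z_t$, and averaging (1) gives
$$bz_{t-1}=\mathbb EJ+\mathbb EZ,\qquad b^2q_{t-1}=\mathbb E[J^2]+2\,\mathbb E[JZ]+q_t.$$
With $(\tilde J,\tilde Z)$ an independent copy of $(J,Z)$, it follows that
$$b^2e_{t-1}-e_t=\operatorname{Var}J+2\operatorname{Cov}(J,Z)=\tfrac12\,\mathbb E\big[(J-\tilde J)^2+2(J-\tilde J)(Z-\tilde Z)\big].$$
The bracket is zero when $J=\tilde J$. Otherwise $a=|J-\tilde J|\ge1$, and the bracket is at least $a^2-a/2\ge\frac12$. Finally,
$$\Pr[J=\tilde J]=\sum_j\Pr[J=j]^2\le\max_j\Pr[J=j]=1-\delta_t.\qquad\square$$

**Lemma B.3.** *For sufficiently small $\epsilon$, independent of $w$ and $s$, every rule $w\subseteq s$ that is not captured is refuted.*

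*Proof.* Take a $w$-path whose endpoints violate (2). Since $\sigma_k=\epsilon^k\sigma_0$, we have
$$e_0+z_k+\ell_s(x_0,x_k)<\epsilon^k.$$
Iterating Lemma B.2 gives $e_0\ge b^{-2k}e_k+\frac14\sum_tb^{-2t}\delta_t$. As $q_k\ge0$ and $0\le z_k\le1$, we also have $b^{-2k}e_k\ge-z_k$. Hence
$$\tfrac14b^{-2k}\sum_t\delta_t+\ell_s(x_0,x_k)<\epsilon^k.$$
All terms are nonnegative, because $x_0,x_k\in U$ by convexity. Thus every $\delta_t$, as well as $\ell_s(x_0,x_k)$, is at most $\theta=4(b^2\epsilon)^k$.

Now consider the following system in $y_0,\dots,y_k$, written with integer coefficients:
$$y_{t-1}\oplus y_t\in C_{j_t}\quad(1\le t\le k),\qquad \ell_s(y_0,y_k)\le0. \tag{3}$$
We have $x_{t-1}\oplus x_t=(1-\delta_t)p+\delta_tp'$ for some $p\in C_{j_t}$ and $p'\in U\times U$. Therefore $x_0,\dots,x_k$ violates each inequality of (3) by at most $K\theta$, where $K\ge1$ is independent of $w$, $s$ and $\epsilon$.

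Add a common variable $\lambda\ge0$ to all right-hand sides of (3), and minimize $\lambda$. The minimum is at most $K\theta$. By Lemma A.1, it is either zero or at least $\Gamma^{-k}$, where $\Gamma$ is also independent of $w$, $s$ and $\epsilon$. Fix $\epsilon<1/(4Kb^2\Gamma)$. Then
$$K\theta\le(4Kb^2\epsilon)^k<\Gamma^{-k},$$
so the minimum is zero and (3) is feasible. Any solution has $y_0,y_k\in U$, and thus $y_0=o_s$ and $y_k=f_s$. The rule is therefore refuted. $\square$

Proposition 3.3 follows from Lemmas B.1 and B.3.

## C. Proof of Theorem 3.1

Write each $\eta(r)$ as a finite union of pieces $\{p\mid Mp\le c\}$. Write the complement of each $\eta'(s)$ as a finite union of pieces $\{p\mid Np<e\}$, where all inequalities are strict. We may assume that all entries are integers.

The rule $w\subseteq s$ is not captured iff we can choose pieces $(M_t,c_t)$ of $\eta(r_t)$, and a piece $(N,e)$ of the complement of $\eta'(s)$, for which the following system is solvable:
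$$M_t(v_{t-1}\oplus v_t)\le c_t\quad(1\le t\le k),\qquad N(v_0\oplus v_k)<e. \tag{4}$$
For the same pieces, consider this system in $u_0,\dots,u_k\in[-1,1]^n$, $\tau$ and $\mu$:
$$M_t(u_{t-1}\oplus u_t)\le\tau c_t,\qquad N(u_0\oplus u_k)+\mu\mathbf 1\le\tau e,\qquad\mu\le\tau\le1. \tag{5}$$

System (4) is solvable iff (5) has a solution with $\mu>0$. In one direction, take $u_t=\tau v_t$ for small $\tau>0$, and then take $\mu$ small. In the other, take $v_t=u_t/\tau$.

By Lemma A.1, there is a fixed rational $\beta\in(0,1)$ such that the maximum of $\mu$, when positive, is at least $\beta^k$. Decreasing $\mu$ preserves feasibility. Hence (4) is solvable iff (5) has a solution with $\mu=\beta^k$.

Define a transition system on states $(a,u,\tau,\mu)\in[-1,1]^{2n+2}$ as follows:

- $B_r$ contains the steps $(a,u,\tau,\mu)\to(a,u',\tau,\beta\mu)$ with $M(u\oplus u')\le\tau c$ for some piece $(M,c)$ of $\eta(r)$.
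- $I_s$ is defined by $a=u$ and $\mu=1$.
- $F_s$ is defined by $\mu\le\tau$ and $N(a\oplus u)+\mu\mathbf 1\le\tau e$ for some piece $(N,e)$ of the complement of $\eta'(s)$.

Along a path from $I_s$, the component $a$ retains $u_0$, and $\mu$ reaches $\beta^k$ after $k$ steps. The system therefore refutes exactly the rules that $(\eta,\eta')$ does not capture. Proposition 3.3 gives an equivalent basic convex embedding of dimension $2n+5$. $\square$

## D. Proof of Theorem 3.5

### D.1. Witnesses as Critical Points

Every semialgebraic set is a projection of the zero set of a nonnegative integer polynomial. To see this, write the set as a union of intersections of conditions $p=0$ and $p>0$, with integer polynomials $p$. Represent these by $p^2$ and $(pu^2-1)^2$, with $u$ a fresh variable. Use sums for intersections and products for unions.

Apply this to each $\eta(r)$ and to the complement of each $\eta'(s)$. Let $x\in\mathbb R^d$ consist of a vector $a\in\mathbb R^n$, a vector $v\in\mathbb R^n$ and separate auxiliary variables for each of these sets. We obtain nonnegative integer polynomials $I(x)$, $P_r(x,x')$ and $F_s(x)$, which can be made zero exactly when, respectively:

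- $a=v$;
- $a'=a$ and $v\oplus v'\in\eta(r)$, using auxiliary variables in $x'$;
- $a\oplus v\notin\eta'(s)$.

The rule $w\subseteq s$ is thus not captured iff the following polynomial has a real zero:
$$\Phi(x_0,\dots,x_k)=I(x_0)+\sum_{t=1}^kP_{r_t}(x_{t-1},x_t)+F_s(x_k).$$
Fix an even integer $D$ larger than the degrees of $I$ and all $P_r$ and $F_s$. Write $[x]=\sum_ix_i^D$, and let
$$R=[x_0]+\sum_{t=1}^k[x_t-x_{t-1}].$$
The sublevel sets of $R$ are compact.

**Lemma D.1.** *There are integers $\alpha,\beta\ge2$, independent of $w$ and $s$, with the following property. Let $M_k=2^{\alpha^k}$, $\epsilon_k=2^{-\beta^k}$ and $\Psi=\Phi+\epsilon_kR$. If $\Phi$ has a zero, then $\Psi\le\epsilon_kM_k$ at some critical point of $\Psi$. Otherwise, $\Psi>\epsilon_kM_k$ everywhere.*

*Proof.* We use quantitative quantifier elimination (Basu et al., 2006, Chapter 14). Suppose $S\subseteq\mathbb R$ is defined by an existential formula with $N$ quantified variables and integer polynomials of degree at most $D$ and coefficient bit size at most $\tau$. Then $S$ has a quantifier-free definition with coefficient bit size $\tau D^{O(N)}$. Every boundary point of $S$ is a root of a nonzero polynomial in that definition. By Cauchy's root bound, its absolute value is either zero or between $2^{-\tau D^{O(N)}}$ and $2^{\tau D^{O(N)}}$.

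Here $N=d(k+1)$, and $\Phi$ and $R$ have coefficient bit size $O(k)$. Apply the bound to the values of $R$ on the zero set of $\Phi$. This gives an $\alpha$ such that, if $\Phi$ has a zero, it has one with $R\le M_k$.

Next, apply it to the values of $\Phi$ on the nonempty compact set $\{R\le M_k\}$. This gives an integer $\gamma$ such that, if $\Phi$ has no zero, then $\Phi\ge2^{-\gamma^k}$ on that set. Choose $\beta=\alpha+\gamma+1$, so that $\epsilon_kM_k<2^{-\gamma^k}$.

If $\Phi$ has a zero, then $\inf\Psi\le\epsilon_kM_k$. The infimum is attained, because $\Psi\ge\epsilon_kR$, and any minimizer is a critical point. Conversely, a point with $\Psi\le\epsilon_kM_k$ satisfies $R\le M_k$ and $\Phi<2^{-\gamma^k}$. This is only possible if $\Phi$ has a zero. $\square$

### D.2. Making Paths Deterministic

For $\epsilon>0$, let $G_r(x,x')=P_r(x,x')+\epsilon[x'-x]$. Call $(x,y)\to(x',y')$ an *$r$-move* if
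$$y=-\nabla_xG_r(x,x'),\qquad y'=\nabla_{x'}G_r(x,x'). \tag{6}$$
For $\epsilon=\epsilon_k$, every critical point of $\Psi$ extends to a sequence of moves labelled by $w$. Indeed, for $0<t<k$, the equation $\nabla_{x_t}\Psi=0$ says that steps $t$ and $t+1$ prescribe the same value for $y_t$.

**Lemma D.2.** *For fixed $x$, $y$ and $\epsilon>0$, there are at most $m=(D-1)^d$ possible $r$-moves.*

*Proof.* The first equation in (6) reads $\epsilon D(x_i'-x_i)^{D-1}=y_i+\partial_{x_i}P_r(x,x')$ for each $i$. It expresses $(x_i')^{D-1}$ as a polynomial in $x'$ of total degree below $D-1$. On the solution set, every polynomial therefore agrees with a linear combination of the $m$ monomials whose exponents are all below $D-1$. Polynomials can take arbitrary values on any finite set, so there are at most $m$ solutions $x'$. Each determines $y'$. $\square$

We now define a partial function $f_r$ on states $\xi=(x,y,z,\epsilon,g,\mu,\nu)$ with $\epsilon>0$ and $z\in[0,1)$. Let $j=\lfloor mz\rfloor$. Order the $r$-moves from $(x,y)$ lexicographically, starting from index $0$. If move $j$ exists and leads to $(x',y')$, set
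$$f_r(\xi)=\big(x',\,y',\,mz-j,\,\epsilon,\,g+G_r(x,x'),\,\mu^\alpha,\,\nu^\beta\big).$$
The graph of $f_r$ is semialgebraic by the Tarski–Seidenberg theorem. Every finite sequence of moves, with indices $j_1,\dots,j_k$, is selected by the initial value $z=\sum_tj_tm^{-t}$.

Let $W_s$ be the nonempty closed set of pairs $\xi\oplus\xi'$ satisfying
$$g=I(x)+\epsilon[x],\qquad\mu=2,\qquad\nu=\tfrac12,\qquad\epsilon=\nu',\qquad g'+F_s(x')\le\epsilon\mu'.$$
Write $f_w$ for the result of applying $f_{r_1},\dots,f_{r_k}$ in this order. For $\xi'=f_w(\xi)$, the first four conditions give $\mu'=M_k$, $\epsilon=\epsilon_k$ and $g'+F_s(x')=\Psi(x_0,\dots,x_k)$. By Lemma D.1,
$$w\subseteq s\text{ is not captured}\iff \xi\oplus f_w(\xi)\in W_s\text{ for some }\xi. \tag{7}$$

### D.3. Convex Regions

Let $\phi(\xi)=(\xi,\|\xi\|^2)$. Every such point is an extreme point of $E=\{(\xi,q)\mid q\ge\|\xi\|^2\}$. Define
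$$\hat\eta(r)=\mathrm{CH}\{\phi(\xi)\oplus\phi(f_r(\xi))\mid \xi\in\operatorname{dom}f_r\},\qquad\hat\eta'(s)=\{\psi_s>0\},$$
where
$$\begin{aligned}\psi_s(\xi,q,\xi',q')&=(q-\|\xi\|^2)+(q'-\|\xi'\|^2)+\operatorname{dist}(\xi\oplus\xi',W_s)^2\\&=\inf_{\omega\in W_s}\big(q+q'-2\langle\omega,\xi\oplus\xi'\rangle+\|\omega\|^2\big).\end{aligned}$$
As an infimum of affine functions, $\psi_s$ is concave. All regions are therefore convex. They are semialgebraic by Carathéodory's theorem and the Tarski–Seidenberg theorem.

All points of a $w$-path of $\hat\eta$ lie in $E$. If its endpoints are outside $\hat\eta'(s)$, all three summands of $\psi_s$ vanish. The path then starts at some $\phi(\xi_0)$, and $\xi_0\oplus\xi_k\in W_s$ because $W_s$ is closed.

Since $\phi(\xi_0)$ is extreme, the convex combination that defines the first step can only involve $\xi_0$. The next point is thus $\phi(f_{r_1}(\xi_0))$, and by induction $\xi_k=f_w(\xi_0)$. So the right side of (7) holds.

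Conversely, applying $\phi$ to a trajectory as in (7) gives a $w$-path whose endpoints have $\psi_s=0$. Hence $(\hat\eta,\hat\eta')$ is equivalent to $(\eta,\eta')$. $\square$

## E. Proofs of Theorem 4.1 and Corollary 4.3

We use two classical results.

- Every language in $\mathrm{NTIME}(k)$ has the form $h(K_1\cap K_2\cap K_3)$, where the $K_i$ are context-free and $h$ is a letter-to-letter homomorphism (Book & Greibach, 1970).
- Every context-free language without the empty word has a grammar whose productions have the form $X\to aY_1\cdots Y_p$, where $a$ is a terminal, the $Y_i$ are nonterminals and $p\ge0$ (Greibach, 1965).

**Proof of Theorem 4.1.** Write $\mathcal R^+\setminus L_s=h_s(K_{s,1}\cap K_{s,2}\cap K_{s,3})$, where we may remove the empty word from each $K_{s,i}$. Choose grammars of the above form, with pairwise disjoint sets of nonterminals.

By considering leftmost derivations, $a_1\cdots a_k\in K_{s,i}$ iff a stack holding the start symbol can be emptied in $k$ steps. Here step $t$ replaces the top symbol $X$ by $Y_1\cdots Y_p$, for some production $X\to a_tY_1\cdots Y_p$.

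Choose a sufficiently large even base $D$, and give the nonterminals distinct odd digits $\kappa(X)<D$. Encode a stack, top first, as
$$\operatorname{enc}(X_1\cdots X_p)=\sum_{i=1}^p\kappa(X_i)D^{-i}\in[0,1).$$
With a production $\pi=(X\to aY_1\cdots Y_p)$, associate the line segment
$$S_\pi=\big\{\big(\operatorname{enc}(X)+yD^{-1},\ \operatorname{enc}(Y_1\cdots Y_p)+yD^{-p}\big)\ \big|\ 0\le y\le1\big\}.$$
The intervals $[\kappa(X)/D,(\kappa(X)+1)/D]$ are pairwise disjoint and exclude $0$. So if $x$ encodes a stack, then $(x,x')\in S_\pi$ iff its top symbol is $X$ and $x'$ encodes the result of applying $\pi$.

Define a three-dimensional transition system, with one stack per coordinate. The set $B_r$ contains $x\oplus x'$ iff there are a relation $s$, a terminal $a$ with $h_s(a)=r$, and productions $\pi_i$ with terminal $a$ from the grammars for $K_{s,i}$, such that $(x_i,x_i')\in S_{\pi_i}$ for $i=1,2,3$. This is a finite union of polytopes. Let $I_s$ consist of the point that encodes the three start symbols for $s$, and let $F_s=\{(0,0,0)\}$.

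On a path from $I_s$, every point encodes three stacks, and only productions for $s$ apply. Hence $w\subseteq s$ is refuted iff $w\in h_s(K_{s,1}\cap K_{s,2}\cap K_{s,3})$, that is, iff $w\notin L_s$. Proposition 3.3 completes the proof. $\square$

**Proof of Corollary 4.3.** If $\mathcal P\models_m w\subseteq s$, then $k\le1+\ell m$, where $\ell$ bounds the length of the bodies in $\mathcal P$. For words of this length, dynamic programming over subwords finds the length of a shortest derivation in time $O(m^c)$, for some integer $c\ge1$.

Add a relation $\square$. Let $L_\square=\emptyset$, and for $s\in\mathcal R$ let
$$L_s=\{r_1\square^{m^c}\cdots r_k\square^{m^c}\mid m\ge1,\ \mathcal P\models_m r_1\cdots r_k\subseteq s\}.$$
These languages are decidable in linear time. A machine checks the format, recovers $m$ from the padding, rejects if $k>1+\ell m$, and otherwise runs the dynamic program.

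Let $(\eta,\eta')$ be given by Theorem 4.1, and set $\eta_m(r)=\eta(r\square^{m^c})$ for $r\in\mathcal R$. Then $(\eta_m,\eta')$, restricted to $\mathcal R$, faithfully captures $\mathcal P$ up to depth $m$. Each $\eta_m(r)$ is a projection of the polytope of $r\square^{m^c}$-paths, which is defined by $O(m^c)$ inequalities. $\square$

## F. Proof of Theorem 5.1

By Theorem 3.1, we may assume that the embedding is basic convex, say of dimension $n$. Let $\Pi_w$ be the polytope of $w$-paths, so that $\eta(w)$ is its projection onto the endpoints. Each vertex of $\eta(w)$ is the image of a vertex of $\Pi_w$. By Lemma A.1, each coordinate of these vertices can be written with at most $c_0k$ bits, for a constant $c_0$.

Since $\eta'(s)$ is convex, $w\subseteq s$ is not captured iff $Q_s(p)>0$ for some vertex $p$ of $\eta(w)$. Our algorithm guesses a point $p$ with at most $c_0k$ bits per coordinate, tests whether $Q_s(p)>0$, and runs the following procedure. Here $a\ge2$ is a fixed integer.

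**Check$(w,p)$.** If $k=1$, test the inequalities of $\eta(w)$ directly. Otherwise:

1. Split $w$ into at most $a$ nonempty words $w_1,\dots,w_h$, each of length at most $\lceil k/a\rceil$.
2. Guess $v_0,\dots,v_h\in\mathbb Q^n$ with $v_0\oplus v_h=p$, using $O(k)$ bits.
3. For each $i$, guess points $p_{i,0},\dots,p_{i,2n}$ with at most $c_0|w_i|$ bits per coordinate, and rational weights $\lambda_{i,j}$ with $O(k)$ bits.
4. Verify that $\lambda_{i,j}\ge0$, $\sum_j\lambda_{i,j}=1$ and $v_{i-1}\oplus v_i=\sum_j\lambda_{i,j}p_{i,j}$.
5. Run Check$(w_i,p_{i,j})$ for all $i$ and $j$, and accept if all calls accept.

**Lemma F.1.** *If Check$(w,p)$ accepts, then $p\in\eta(w)$. If $p$ is a vertex of $\eta(w)$, then some run accepts.*

*Proof.* We use induction on $k$, the case $k=1$ being immediate.

Suppose a run accepts. Then every $p_{i,j}$ belongs to $\eta(w_i)$. By convexity, $v_{i-1}\oplus v_i\in\eta(w_i)$. Concatenating the corresponding paths gives $p\in\eta(w)$.

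Now let $p$ be a vertex. Lift it to a vertex of $\Pi_w$, and let $v_0,\dots,v_h$ be the vectors at the cut positions, which have $O(k)$ bits. By Carathéodory's theorem, $v_{i-1}\oplus v_i$ is a convex combination of at most $2n+1$ affinely independent vertices of $\eta(w_i)$. The weights are the unique solution of a linear system of bounded size with $O(k)$-bit entries, so they have $O(k)$ bits. We repeat vertices with weight zero if necessary. By induction, all recursive calls have accepting runs. $\square$

Outside its recursive calls, the procedure copies $O(k)$ symbols and performs a bounded number of arithmetic operations on $O(k)$-bit integers. Fractions need not be reduced. With fast multiplication (Schönhage & Strassen, 1971) and one tape serving as the call stack, its running time on a multitape machine satisfies
$$T(k)\le a(2n+1)\,T(\lceil k/a\rceil)+O(k\log^2k).$$
Hence $T(k)=O(k^{1+\log_a(2n+1)})$, which also covers the initial evaluation of $Q_s(p)$. It remains to choose $a$ with $\log_a(2n+1)\le\varepsilon$. $\square$

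## G. Proof of Theorem 5.2

Write $\overleftarrow v$ for the reversal of a word $v$. By inspection of the rules, the words of $\mathrm{Ent}_{\mathsf{goal}}(\mathcal P^*)$ that contain $\mathsf{mid}$ are exactly those of the form
$$\alpha\,\#u\#\,\beta\ \mathsf{mid}\ \beta'\,\#\overleftarrow v\#\,\alpha'.$$
Here $\alpha,\beta,\beta',\alpha'\in\{0,1,\#\}^*$ are arbitrary, and $u,v\in\{0,1\}^*$ have the same length and no position in which both contain $1$.

Consider a CNF formula of fixed clause width, with $N$ variables and $M\ge1$ distinct clauses. Then $M$ is polynomial in $N$. Split the variables into two halves. For each assignment to one half, form the word in $\{0,1\}^M$ whose $j$th bit is $1$ iff the assignment makes no literal of clause $j$ true. Let $u_1,\dots,u_p$ and $v_1,\dots,v_q$ be the words for the two halves, and define
$$w=\#u_1\#\cdots\#u_p\#\ \mathsf{mid}\ \#\overleftarrow{v_1}\#\cdots\#\overleftarrow{v_q}\#.$$
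This word has length at most $2^{N/2}N^{O(1)}$, and it can be constructed within the same time bound. The formula is satisfiable iff some $u_i$ and $v_j$ have no common position containing $1$. This holds iff $\mathcal P^*\models w\subseteq\mathsf{goal}$.

Suppose that a piecewise-linear or basic convex embedding faithfully captures $\mathcal P^*$. By Theorem 5.1 with $\varepsilon=\frac12$, the complement of $\mathrm{Ent}_{\mathsf{goal}}(\mathcal P^*)$ belongs to $\mathrm{NTIME}(k^{3/2})$. For every fixed clause width, unsatisfiability can then be verified in nondeterministic time $2^{3N/4}N^{O(1)}$. This contradicts NSETH with $\delta=\frac15$. $\square$
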